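# A Reiersøl Theorem for Partially Linear Single-Index Errors-in-Variables Models with Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study identification of the partially linear single-index model when every covariate is measured once, with an error of unknown variance, and only the conditional mean of the response is modelled. Suppose that the index covariates are independent of each other and of the linear covariates, that at least three are active, and that their errors are independent with unknown ordinary smooth or supersmooth laws. Under moment and regularity conditions, and a nonlinearity condition on the link, the index, the link and the error laws of the active index covariates are identified if none of these covariates is normal. For nondegenerate normal errors this condition is also necessary. Two further theorems allow dependent covariates and also identify the linear coefficients. One treats linear mixtures of independent non-normal factors, with normal errors of unknown covariance. The other keeps three independent covariates and, under a rank condition, allows arbitrary dependence among the remaining covariates and among their errors. Consistent estimation and variable selection follow on countable unions of compact subclasses. No convergence rate is claimed.

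**Keywords:**

- *single-index model; partially linear model; measurement error; identification; variable selection*

**AMS Subject Classification:**

- 62G08, 62E10, 62G20.

## 1. INTRODUCTION

The partially linear single-index model allows a regression to be nonlinear in many covariates while keeping its nonparametric part one-dimensional (Carroll et al, 1997). It has the form

$$Y=g(X^\top\theta)+Z^\top\beta+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and the link $g$ is unknown. We take $\|\theta\|=1$ with first nonzero entry positive, and call $X_j$ *active* if $\theta_j\neq0$. The error $\varepsilon$ need not be independent of the covariates, so binary, count and heteroscedastic responses are included. In place of the covariates we observe

$$W=X+U,\qquad T=Z+V, \tag{1.2}$$

where $(U,V)$ has mean zero and is independent of $(X,Z,Y)$.

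Liang and Wang (2005) treated errors in the linear part, Yang et al (2019) treated errors in the index, and Lin et al (2022) allowed both. Wang and Zhang (n.d.), the starting point of this paper, combined SIMEX with the SCAD penalty to select variables. These methods take the error covariance as known or estimate it from additional measurements. Many studies have no such measurements. It is then unclear whether the data determine $\theta$, $\beta$ and $g$ at all.

For simple linear regression with independent errors, Reiersøl (1950) showed that the slope is identified if the covariate is not normal. Ben-Moshe (2021) extended the theory to several regressors. Schennach and Hu (2013) obtained a nonparametric version for one regressor, and Gassiat et al (2022) obtained multivariate results for signals with tails lighter than normal. All of these use independence between the regression error and the covariates. Other nonlinear results use an instrument (Hu and Schennach, 2008) or an exactly measured regressor (Ben-Moshe et al, 2017). None of these resources is available in (1.1)–(1.2). Indeed, with a single covariate the model imposes no restriction, since $W$ itself could be declared the true covariate.

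We show that the index structure can supply the missing information. If the index combines at least three independent non-normal components, the errors are ordinary smooth or supersmooth, and the link and densities satisfy the conditions of Section 2.2, then $\theta$ and $g$ are identified. Under the design and error assumptions of Theorem 2.2 or 2.3, so is $\beta$. To our knowledge, these are the first results that identify a nonparametric link from a conditional mean restriction when all covariates are mismeasured, the error variances are unknown and there is no side information.

Section 2 describes the approach and states the identification theorems. Section 3 gives a consistent procedure for estimation and selection. Section 4 contains counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY AND IDENTIFICATION PROPERTIES

Throughout, $E|Y|<\infty$, the vector $(X,Z)$ has moments of all orders, and $g$ is a Borel function of at most polynomial growth. Since $EZ=ET$ is observable, we may take $EZ=0$. A quantity is *identified* in a class of models if it has the same value in every member that gives the true law of $(Y,W,T)$. Links equal almost everywhere are regarded as equal.

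### 2.1. Methods

Write $\xi=(X^\top,Z^\top)^\top$, $e=(U^\top,V^\top)^\top$, $O=\xi+e$ and $r(\xi)=E(Y\mid\xi)$. Let $\varphi$ and $\psi$ be the characteristic functions of $\xi$ and $e$. We use the data only through

$$\Psi(t)=\big(Ee^{it^\top O},\;E[Ye^{it^\top O}]\big)=\psi(t)\big(\varphi(t),\;E[r(\xi)e^{it^\top\xi}]\big). \tag{2.1}$$

Suppose that two models have the same $\Psi$, and consider three independent components of the index. In each component, one model has an error at least as smooth as that of the other. Two of the three components must be ordered in the same direction. On this pair, a bounded convolution operator maps one model to the other.

The third component shifts the argument of the link, much like the special regressor of Lewbel (2000), although here it is unobserved. A Fourier argument in the style of Wiener (1932) then replaces the unknown link by the functions $s$ and $s^2$. This gives operator analogues of a linear conditional mean and a linear conditional variance. As in Laha and Lukacs (1960), such relations lead to the normal and Poisson laws. The Poisson law is excluded because it has no density.

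### 2.2. Properties

The *spectrum* $\operatorname{spec}(h)$ of a tempered distribution $h$ is the support of its Fourier transform. The following conditions concern variables $F_j$, $j\in J$, which are specified for each class below.

**(C1)** Each $F_j$, $j\in J$, has a bounded density that is continuous and positive on an open interval $I_j$ and zero elsewhere. The real zeros of its characteristic function are isolated.

**(C2)** The characteristic function $\psi_j$ of each $U_j$, $j\in J$, satisfies
$$c^{-1}\le|\psi_j(t)|(1+|t|)^{\alpha}\exp(\gamma|t|^\rho)\le c,\qquad t\in\mathbb R,$$
for some unknown $c\geq1$, $\alpha\in\mathbb R$, $\gamma\ge0$ and $\rho>0$, which may depend on $j$.

**(C3)** $0\in\operatorname{spec}(g'')$, the derivative being taken in the sense of distributions.

**(C4)** Either $I_j=\mathbb R$ for all $j\in J$, or $g$ has a holomorphic extension of polynomial growth to a strip around the real axis.

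The condition on zeros in (C1) holds whenever $F_j$ has an exponential moment. Condition (C2) is a two-sided form of the ordinary smooth and supersmooth conditions of Fan (1991). It covers centred normal, Laplace, gamma and logistic errors, as well as zero error. The type of the error need not be known.

Condition (C3) holds for polynomials of degree at least two. It holds for every bounded nonconstant monotone link, because the Fourier transform of $dg$ is continuous and nonzero at the origin. It also holds for every non-affine convex link. Otherwise the positive measure $g''$ would be annihilated by convolution with a nonzero, nonnegative Schwartz function of small spectrum. Condition (C4) requires no smoothness of $g$ under full support. For bounded covariates it allows, for example, logistic, probit and polynomial links.

Let $\mathcal M_1$ be the class of models in which:

- $X_1,\dots,X_p,Z$ are mutually independent, and so are $U_1,\dots,U_p,V$;
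- $J=\{j:\theta_j\ne0\}$ has at least three elements;
- (C1)–(C4) hold with $F_j=X_j$.

A star marks the quantities of a second model.

**Theorem 2.1.** *Consider a model in $\mathcal M_1$.*

(i) *Any model in $\mathcal M_1$ with the same observable law has the same active set $J$. For each $j\in J$, either $(X_j,U_j)$ and $(X_j^*,U_j^*)$ have the same law, or $X_j$ and $X_j^*$ are both normal. The vectors $(\theta_j\operatorname{Var}X_j)_j$ and $(\theta_j^*\operatorname{Var}X_j^*)_j$ are proportional.*

(ii) *If no active $X_j$ is normal, then $\theta$, $g$ and the laws of $X_j$ and $U_j$, $j\in J$, are identified in $\mathcal M_1$.*

(iii) *If some active $X_j$ is normal and its error is normal with positive variance, then $\theta$ is not identified in $\mathcal M_1$.*

Thus, for a model in $\mathcal M_1$ with nondegenerate normal errors, the index is identified if and only if no active covariate is normal.

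The next class has the normal errors used by SIMEX and allows correlated covariates. Let $\mathcal M_2$ consist of the models in which:

- $\xi=MF$, where $M$ is an unknown invertible matrix and $F$ has independent coordinates;
- $e\sim N(0,\Sigma)$, with $\Sigma$ unknown and possibly singular;
- on writing $X^\top\theta=a^\top F$ with $a=M^\top(\theta^\top,0^\top)^\top$, the set $J=\{j:a_j\neq0\}$ has at least three elements;
- (C1), (C3) and (C4) hold.

**Theorem 2.2.** *Consider a model in $\mathcal M_2$ in which no coordinate of $F$ is normal or constant. Then $\theta$, $\beta$, $g$ and $\operatorname{Var}(U^\top\theta)$ are identified in $\mathcal M_2$. If every $a_j$ is nonzero, then $\Sigma$ is identified as well.*

The last class restricts the dependence of only three covariates. Let $\xi^\circ=(X_4,\dots,X_p,Z^\top)^\top$ have error $e^\circ$, and put $a^\circ=(\theta_4,\dots,\theta_p,0^\top)^\top$. Let $K$ be the logarithm of the characteristic function of $\xi^\circ$ near zero. Let $\mathcal M_3$ consist of the models in which:

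- $(X_1,U_1)$, $(X_2,U_2)$, $(X_3,U_3)$ and $(\xi^\circ,e^\circ)$ are mutually independent;
- $\theta_1\theta_2\theta_3\ne0$, and (C1)–(C4) hold with $J=\{1,2,3\}$ and $F_j=X_j$;
- $0\in\operatorname{spec}(g''')$.

The last requirement holds for bounded nonconstant monotone links and for polynomials of degree at least three. Apart from having mean zero, the joint law of $e^\circ$ is unrestricted.

**Theorem 2.3.** *Consider a model in $\mathcal M_3$ in which none of $X_1,X_2,X_3$ is normal. Suppose that, for every $\delta\neq0$,*

$$\tau\mapsto a^{\circ\top}\nabla^2K(\tau)\,\delta\quad\text{is not constant on any neighbourhood of }0. \tag{2.2}$$

*Then $\theta$ and $\beta$ are identified in $\mathcal M_3$. If the characteristic function of $\xi^\circ+e^\circ$ has no real zero, then $g$ is identified as well.*

Conditions on derivatives of $K$ also appear in the linear theory of Ben-Moshe (2021). Differentiation at zero shows that (2.2) holds if the third-moment matrix $E\{(a^{\circ\top}\bar\xi)\bar\xi\bar\xi^\top\}$ is nonsingular, where $\bar\xi=\xi^\circ-E\xi^\circ$.

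## 3. IMPLEMENTATION

A standard minimum distance construction turns these theorems into a consistent procedure. Given $n$ independent observations, let $\hat\Psi$ be the empirical version of (2.1). Let $\|\cdot\|_2$ be the $L^2$ norm with respect to the standard normal law on $\mathbb R^{p+q}$.

Fix one of the three classes, and choose subclasses $\mathcal C_1\subset\mathcal C_2\subset\cdots$ with continuous links and the following properties.

(a) Every sequence in $\mathcal C_N$ has a subsequence along which $\theta$, $\beta$, $g$ and $\Psi$ converge to those of a member of $\mathcal C_N$. Convergence is locally uniform for $g$ and in $\|\cdot\|_2$ for $\Psi$.

(b) In $\mathcal C_N$, the nonzero entries of $\theta$ and $\beta$ have absolute value at least $1/N$.

In $\mathcal M_2$, for example, one may impose (b) together with these bounds:

- $\|M\|,\|M^{-1}\|,\|\Sigma\|,\|\beta\|\le N$, and $|a_j|\geq 1/N$ for at least three $j$;
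- each factor density is $N$-Lipschitz and lies between $\exp\{-N(1+|x|)^N\}$ and $Ne^{-|x|/N}$;
- $g$ is monotone and $N$-Lipschitz, with $|g|\le N$ and $|g(N)-g(-N)|\ge1/N$.

Property (a) then follows from the Arzelà–Ascoli theorem and dominated convergence. The procedure has two steps.

**Step 1.** Find the least $N$ for which some model in $\mathcal C_N$ satisfies $\|\Psi-\hat\Psi\|_2\le n^{-1/4}$.

**Step 2.** Let $(\hat\theta,\hat\beta,\hat g)$ be the parameters of any such model. If there is no such $N$, return an arbitrary value.

**Theorem 3.1.** *Suppose that $EY^2<\infty$ and that the true model lies in $\bigcup_N\mathcal C_N$. Suppose also that it satisfies the hypotheses of Theorem 2.1(ii), 2.2 or 2.3, according to the class chosen. Then each of $\theta$, $\beta$ and $g$ that the theorem identifies is estimated consistently, locally uniformly in the case of $g$. The support of each identified coefficient vector is recovered with probability tending to one.*

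## 4. EXAMPLES

The examples share one construction. Suppose that $U=N+U^*$, where $N$ is centred and independent of $(U^*,V)$. Then $X^*=X+N$, measured with error $U^*$, produces the same data. This gives a second model whenever $E(Y\mid X^*,Z)$ has the form (1.1).

**Example 4.1 (a normal covariate).** Let $X_j\sim N(\mu,\sigma^2)$ be independent of the other covariates. Add independent centred normal noise so that $X_j^*$ has variance $\sigma^2/\varrho$, where $0<\varrho<1$. Then

$$X_j=\varrho X_j^*+\zeta,$$

where $\zeta$ is normal and independent of $(X^*,Z)$. The new regression has index coefficient $\varrho\theta_j$ and link $s\mapsto Eg(s+\theta_j\zeta)$, before renormalization. The product of the coefficient and the variance is unchanged. This is the normal invariance studied by Carroll and Li (1992) and Li and Yin (2007).

**Example 4.2 (linear and exponential links).** Let the $X_j$ be independent with density $f(x)=e^{-2|x|}$, and independent of $Z$. If $N_1$ is an independent copy of $X_1$, then $E(X_1\mid X_1+N_1)=(X_1+N_1)/2$. So, for a linear link, $\theta_1$ can be halved while the other coefficients stay fixed. The same construction applied to $Z$ shows why Theorem 2.1 says nothing about $\beta$.

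Next let $N_1$ have density proportional to $e^{\theta_1x/2}f(x)$. The substitution $x\mapsto w-x$ gives

$$E(e^{\theta_1X_1}\mid X_1+N_1=w)=\frac{\int f(x)f(w-x)e^{\theta_1x/2}dx}{\int f(x)f(w-x)e^{-\theta_1x/2}dx}=e^{\theta_1w/2}.$$

Centring $N_1$ changes only a constant factor, so $\theta_1$ can also be halved when $g(s)=e^s$. In both cases the error $U_1=N_1-EN_1$ satisfies (C2). Hence neither (C3) nor the growth restriction can simply be dropped.

**Example 4.3 (non-normality alone is not enough).** Let $\eta$ be any unit vector with $\theta^\top\eta\ne0$. Let $X$ be independent of $Z$, with density proportional to $\exp(\|x\|^2/2)$ on

$$\{s\eta+y:\ |s|\le1,\ \theta^\top y=0,\ \|y\|\le1\}.$$

Take $N$ and $U^*$ standard normal. Given $X^*=w$, the density of $X$ on this set is proportional to $e^{w^\top x}$. Its coordinate $s$ therefore has density proportional to $e^{s\eta^\top w}$ on $[-1,1]$. Since $\theta^\top X=s\,\theta^\top\eta$, the regression on $X^*$ has index $\eta$, whatever the link. Thus, without some restriction on dependence, even the active set can be unidentified for bounded covariates with normal errors.

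## 5. CONCLUSION

In the classes $\mathcal M_1$–$\mathcal M_3$, and under the stated non-normality and rank conditions, one noisy measurement of each covariate determines the index and the link. In $\mathcal M_2$ and $\mathcal M_3$ it also determines the linear coefficients. The error covariance, which existing procedures require as an input, is then unnecessary for consistent estimation and selection on the subclasses of Section 3.

We have not settled the case of exactly two active components, or that of bounded covariates with a nonanalytic link. Convergence rates and efficient computation also remain open.

## REFERENCES

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory*, 37(4):633–663.

Ben-Moshe, D., D'Haultfœuille, X. and Lewbel, A. (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. *Journal of Econometrics*, 200(2):207–222.

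Carroll, R., Fan, J., Gijbels, I. and Wand, M. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92(438):477–489.

Carroll, R. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association*, 87(420):1040–1050.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3):1257–1272.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50(1):303–323.

Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216.

Kagan, A., Linnik, Y. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

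Laha, R. and Lukacs, E. (1960). On a problem connected with quadratic regression. *Biometrika*, 47:335–343.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97(1):145–177.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *The Annals of Statistics*, 35(5):2143–2172.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15(1):99–116.

Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35(6):2361–2380.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18(4):375–389.

Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108(501):177–186.

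Wang, Z. and Zhang, X. (n.d.). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*.

Wiener, N. (1932). Tauberian theorems. *Annals of Mathematics*, 33(1):1–100.

Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103(1):137–161.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing*, 80(5):897–902.

## APPENDIX

### Preliminary results

A *structure* consists of a random vector $\xi\in\mathbb R^d$ with moments of all orders, an independent centred error $e$, and a function

$$r(x)=g(a^\top x)+b^\top x,$$

where $g$ has polynomial growth. The vector $a$ is not normalized, and the supports of $a$ and $b$ may overlap. Two structures are *equivalent* if, for all $t$,

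$$\psi(t)\varphi(t)=\psi^*(t)\varphi^*(t),\qquad \psi(t)E[r(\xi)e^{it^\top\xi}]=\psi^*(t)E[r^*(\xi^*)e^{it^\top\xi^*}]. \tag{A.1}$$

In that case $E\xi=E\xi^*$. A structure is *regular* if $\xi$ and $e$ have independent coordinates, $J=\{j:a_j\ne0\}$ has at least three elements, and (C1)–(C4) hold with $F_j=\xi_j$ and $U_j=e_j$.

For a complex measure $\nu$ with finite absolute moments of all orders, write

$$(g\star\nu)(s)=\int g(s+y)\,\nu(dy),\qquad n_\nu(u)=\int e^{iuy}\nu(dy),\qquad m_k(\nu)=\int y^k\nu(dy).$$

The function $n_\nu$ is smooth with bounded derivatives. With $\widehat g(u)=\int g(s)e^{-ius}ds$ understood as a distribution, we have $\widehat{g\star\nu}=n_\nu\widehat g$. The function $g\star\nu$ inherits polynomial growth from $g$, and also the holomorphic extension in (C4) if $g$ has one. If $\nu$ is a probability measure, it inherits (C3) because $n_\nu(0)=1$.

Suppose that a subvector $\xi_A$ is independent of the other coordinates in both structures. Setting $t_j=0$ for $j\notin A$ in (A.1) gives equivalent structures on $A$. Their links have the form $g\star\nu+\text{constant}$, with $\nu$ a probability measure. We call this *restriction to $A$*. It preserves (C3) and (C4).

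**Lemma A.1.** *Let $g$ satisfy (C3). There is a constant $\kappa$, depending only on $g$, such that $g\star\nu=c$ almost everywhere implies*

$$m_0(\nu)=m_1(\nu)=0,\qquad m_2(\nu)=\kappa c.$$

*If $0\in\operatorname{spec}(g''')$, one may take $\kappa=0$.*

**Proof:** We have $n_\nu\widehat g=2\pi c\,\delta_0$, so $n_\nu$ vanishes on $\operatorname{spec}(g)\setminus\{0\}$. If this set accumulates at zero, Taylor's formula shows that all derivatives of $n_\nu$ vanish there. All moments of $\nu$ are then zero, and we take $\kappa=0$.

Otherwise $\widehat g$ agrees near zero with the transform of a polynomial $P$. Its degree $L$ is at least two by (C3), and at least three if $0\in\operatorname{spec}(g''')$. Localizing at zero gives

$$c=P\star\nu=\sum_{k=0}^Lm_k(\nu)P^{(k)}/k!.$$

Comparing coefficients yields $m_0=\cdots=m_{L-1}=0$ and $m_L=c/p_L$, where $p_L$ is the leading coefficient of $P$. Take $\kappa=1/p_2$ if $L=2$, and $\kappa=0$ otherwise. □

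**Lemma A.2.** *Consider two equivalent regular structures with $d=3$, and put $R_j=\psi_j/\psi_j^*$. If $R_1$ and $R_2$ are bounded, then for each $j\in\{1,2\}$ either $R_j\equiv1$, or $\xi_j$ and $\xi_j^*$ are both normal.*

**Proof:** Each $R_j$ is continuous and has no zero, and $\varphi_j^*=R_j\varphi_j$. For $j=1,2$, let $\mathcal R_j$ be the bounded operator on $L^2(\mathbb R)$ that multiplies the transform $\int h(x)e^{itx}dx$ by $R_j(t)$. It maps real functions to real functions. The densities satisfy $\mathcal R_jf_j=f_j^*$.

For $x=(x_1,x_2)$, put

$$\mathcal R=\mathcal R_1\otimes\mathcal R_2,\qquad f=f_1\otimes f_2,\qquad S(x)=a_1x_1+a_2x_2,\qquad L(x)=b_1x_1+b_2x_2,$$

and define $f^*,S^*,L^*$ likewise. Since $f$ is bounded and has all moments, its product with any function of polynomial growth lies in $L^1\cap L^2$. The same is true of $f^*$.

*Step 1: removing the unknown links.* Let $h_\tau(x)=E[r(x,\xi_3)e^{i\tau\xi_3}]$, and define $h_\tau^*$ likewise. By (A.1),

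$$R_3(\tau)\,\mathcal R(h_\tau f)=h_\tau^*f^*,\qquad\tau\in\mathbb R. \tag{A.2}$$

Let $\mathcal W$ be the set of $w\in L^2(\mathbb R^2)$ such that $\int wH(S^*)f^*=0$ for every Borel function $H$ of polynomial growth. Fix $w\in\mathcal W$. Let $\nu_w$ be the image under $S$ of the measure $(\mathcal R^\top w)f\,dx$, where $\mathcal R^\top$ is the transpose of $\mathcal R$. By the Cauchy–Schwarz inequality, $\nu_w$ has all absolute moments.

Integrate (A.2) against $w$. The function $h_\tau^*$ is a function of $S^*$ plus $\varphi_3^*(\tau)L^*$. The term involving $b_3$ drops out because $\int w\mathcal Rf=\int wf^*=0$. Fubini's theorem therefore gives

$$R_3(\tau)\Big\{E\big[(g\star\nu_w)(a_3\xi_3)e^{i\tau\xi_3}\big]+\varphi_3(\tau)\int w\mathcal R(Lf)\Big\}=\varphi_3^*(\tau)\int wL^*f^*.$$

Put $c_w=\int w\{L^*f^*-\mathcal R(Lf)\}$ and divide by $R_3(\tau)$. We obtain

$$E\big[\{(g\star\nu_w)(a_3\xi_3)-c_w\}e^{i\tau\xi_3}\big]=0\qquad\text{for all }\tau.$$

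Thus $g\star\nu_w=c_w$ almost everywhere on $a_3I_3$, and hence on $\mathbb R$ by (C4). Lemma A.1 now yields

$$\int w\,\mathcal R(Sf)=0,\qquad\int w\,\mathcal R(S^2f)=\kappa c_w\qquad(w\in\mathcal W). \tag{A.3}$$

*Step 2: supports.* Take $w=w_1\otimes w_2$, where $w_1,w_2\in L^2$, $w_1$ vanishes on $I_1^*$, and $\int w_2f_2^*=1$. Then $wf^*=0$, so $w\in\mathcal W$. The first equation in (A.3) gives $\int w_1\mathcal R_1(xf_1)=0$. It follows that $c_w=0$, and the second equation gives $\int w_1\mathcal R_1(x^2f_1)=0$.

The same argument applies to the second coordinate. We may therefore write, on all of $\mathbb R$,

$$\mathcal R_j(xf_j)=A_jf_j^*,\qquad\mathcal R_j(x^2f_j)=B_jf_j^*,\qquad j=1,2.$$

By (C1), the real functions $A_j$ and $B_j$ are locally square integrable on $I_j^*$.

*Step 3: $A_j$ and $B_j-A_j^2$ are affine.* Let $D=a_2^*\partial_1-a_1^*\partial_2$. For $\chi\in C_c^\infty(I_1^*\times I_2^*)$, the function $w=D\chi/f^*$ is bounded and compactly supported. It belongs to $\mathcal W$ because $DS^*=0$. So (A.3) gives the following identities between distributions on $I_1^*\times I_2^*$:

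$$D(a_1A_1+a_2A_2)=0,$$

$$D\big\{a_1^2B_1+2a_1a_2A_1A_2+a_2^2B_2-\kappa(L^*-b_1A_1-b_2A_2)\big\}=0.$$

If $D$ annihilates $u_1(x_1)+u_2(x_2)$, then $a_2^*u_1'(x_1)=a_1^*u_2'(x_2)$. Both sides must be constant, so $u_1$ and $u_2$ are affine. The first identity thus shows that $A_1$ and $A_2$ are affine.

It follows that $D$ also annihilates $(a_1A_1+a_2A_2)^2$. Subtracting this square inside the second identity leaves $\sum_ja_j^2(B_j-A_j^2)$ plus an affine function. Hence each $B_j-A_j^2$ is affine.

*Step 4: solving the equations.* Fix $j\in\{1,2\}$ and drop it from the notation. Write $A(x)=\lambda x+\lambda_0$ and $B(x)-A(x)^2=v_1x+v_0$, with real constants. With $\partial=-i\,d/dt$, Fourier transformation gives

$$R\,\partial\varphi=(\lambda\partial+\lambda_0)\varphi^*,\qquad R\,\partial^2\varphi=\{(\lambda\partial+\lambda_0)^2+v_1\partial+v_0\}\varphi^*.$$

The functions $\varphi$ and $\varphi^*=R\varphi$ have the same zeros. Away from them, put $k=\partial\varphi/\varphi$ and $k^*=\partial\varphi^*/\varphi^*$. Since $\partial k=\partial^2\varphi/\varphi-k^2$, we find

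$$k=\lambda k^*+\lambda_0,\qquad \partial k=\lambda^2\partial k^*+v_1k^*+v_0.$$

Consequently,

$$\lambda(1-\lambda)\,\partial k^*=v_1k^*+v_0. \tag{A.4}$$

Evaluating $\partial k=\lambda\partial k^*$ at zero shows that $\lambda=\operatorname{Var}\xi/\operatorname{Var}\xi^*>0$.

If $\lambda=1$, equality of the means gives $\lambda_0=0$. Then $R$ is locally constant away from the isolated zeros of $\varphi$. By continuity, $R\equiv R(0)=1$.

If $\lambda\ne1$, solve (A.4) on the largest interval around zero on which $\varphi^*$ does not vanish. According as $v_1=0$ or $v_1\neq0$, the solution is

$$\varphi^*(t)=\exp(i\mu t-\sigma^2t^2/2)\qquad\text{or}\qquad\varphi^*(t)=\exp\{i\mu t+c(e^{i\omega t}-1)\},$$

with real constants and $\omega\ne0$. Neither expression vanishes at a finite endpoint, so the interval is $\mathbb R$. The second expression has periodic modulus, which contradicts the Riemann–Lebesgue lemma. Hence $\xi^*$ is normal. The relation $k=\lambda k^*+\lambda_0$ shows that $\xi$ is normal too. □

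**Proposition A.3.** *Two equivalent regular structures have the same set $J$. For each $j\in J$, either $\psi_j=\psi_j^*$, or $\xi_j$ and $\xi_j^*$ are both normal. The vectors $(a_j\operatorname{Var}\xi_j)_j$ and $(a_j^*\operatorname{Var}\xi_j^*)_j$ are proportional.*

*If no $\xi_j$ with $j\in J$ is normal, then $\xi_J$ and $\xi_J^*$ have the same law, $a$ and $a^*$ are proportional, and*

$$E[r(\xi)\mid\xi_J=x]=E[r^*(\xi^*)\mid\xi_J^*=x]\quad\text{for almost all }x\in\prod_{j\in J}I_j. \tag{A.5}$$

**Proof:** *Active sets.* Suppose that $a_j\neq0=a_j^*$. Choose $l\ne j$ with $a_l\ne0$, and restrict to $\{j,l\}$. Let $G$ be the restricted link of the first structure, and put $\Phi(s,t)=E[r(\xi)e^{is\xi_j+it\xi_l}]$. Consider

$$\Delta(s,t)=\Phi(s,t)-\Phi(s,0)\varphi_l(t)-\varphi_j(s)\Phi(0,t)+\varphi_j(s)\varphi_l(t)\Phi(0,0).$$

The restricted starred regression is additive, so $\Delta^*=0$. By (A.1), $\psi_j\psi_l\Delta=\psi_j^*\psi_l^*\Delta^*$, and therefore $\Delta=0$. Fourier uniqueness shows that $G(a_jx_j+a_lx_l)$ is additive on $I_j\times I_l$.

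Taking the mixed derivative gives $G''=0$ on $a_jI_j+a_lI_l$, and then on $\mathbb R$ by (C4). This contradicts (C3). By symmetry, the active sets coincide.

*Normal coordinates.* Suppose that $j\in J$ and that $\xi_j,\xi_j^*$ are both normal, say with $\operatorname{Var}\xi_j<\operatorname{Var}\xi_j^*$. By (A.1), $e_j$ has the law of $e_j^*$ plus an independent centred normal variable. Move this variable into $\xi_j$, as in Example 4.1.

This multiplies $a_j$ and $b_j$ by $\varrho$, and replaces $g$ by a normal convolution of $g$ plus a constant. It preserves equivalence, regularity and $a_j\operatorname{Var}\xi_j$. Do this for every such coordinate, in whichever structure has the smaller variance. Afterwards $R_j\equiv1$ whenever $j\in J$ and both variables are normal. For the modified structures, the conclusion of Lemma A.2 is therefore simply $R_j\equiv1$.

*Comparing the errors.* By (C2), $\log|R_j(t)|$ differs by a bounded function from

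$$(\alpha^*-\alpha)\log(1+|t|)+\gamma^*|t|^{\rho^*}-\gamma|t|^\rho.$$

This expression has a limit in $[-\infty,\infty]$ as $|t|\to\infty$. Hence $R_j$ or $1/R_j$ is bounded.

Restrict to any three coordinates of $J$. After relabelling them and possibly exchanging the structures, $R_1$ and $R_2$ are bounded. Lemma A.2 gives $R_1\equiv R_2\equiv1$. Now both $R_1$ and $1/R_1$ are bounded, so the lemma applies to the pair $\{1,3\}$ in one of the two directions. It gives $R_3\equiv1$.

Thus the modified structures have the same error laws and the same covariate laws on $J$. Only coordinates that are normal in both structures were modified, so the second assertion follows.

*Directions.* Fourier uniqueness now gives (A.5) for the modified structures. Let $\delta\in\mathbb R^J$ be orthogonal to $a_J^*$. Differentiating (A.5) twice along $\delta$ gives $(a_J^\top\delta)^2g''(a_J^\top x)=0$ on $\prod_{j\in J} I_j$. By (C3) and (C4), this forces $a_J^\top\delta=0$.

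So the modified vectors $a$ and $a^*$ are proportional. The products $a_j\operatorname{Var}\xi_j$ were preserved, which proves the third assertion. If no active $\xi_j$ is normal, no modification was made, and the remaining assertions follow. □

### Proof of Theorem 2.1

**Proof:** Restrict both models to $X$. Since $Z$ is centred and independent of $X$, this gives equivalent regular structures with $a=\theta$ and $b=0$. Part (i) follows from Proposition A.3.

Under the hypothesis of (ii), $\theta$ and $\theta^*$ are proportional, and hence equal by the normalization. Equation (A.5) gives $g=g^*$ almost everywhere on $\sum_{j\in J}\theta_jI_j$. The intervals $I_j$ are the same in both models. By (C4), either this sum is $\mathbb R$ or both links are analytic. Hence $g=g^*$.

For (iii), move half the variance of $U_j$ into $X_j$, as in Example 4.1. The resulting model lies in $\mathcal M_1$ and has the same observable law. One of at least three nonzero index coefficients has been multiplied by $\varrho<1$, so the direction has changed. □

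### Proof of Theorem 2.2

**Proof:** We first identify $M$ up to the order and scale of its columns. This step is classical (Kagan et al, 1973), and we use the Hessian argument of Yeredor (2000).

Let $K_j$ and $K_j^*$ be the log characteristic functions of the factors near zero. Let $p_1,\dots,p_{p+q}$ be the columns of $M^{*-1}M$. By (A.1),

$$\sum_lK_l(p_l^\top t)-\sum_jK_j^*(t_j)$$

is a quadratic form near zero. Fix $l$. Since $F_l$ is neither normal nor constant, there are arbitrarily small $s$ with $K_l''(s)\ne K_l''(0)$. Choose $t$ such that $p_l^\top t=s$ and $p_m^\top t=0$ for $m\ne l$.

Comparing Hessians at $t$ and at zero shows that $\{K_l''(s)-K_l''(0)\}p_lp_l^\top$ is diagonal. So $p_l$ has exactly one nonzero entry. After reordering and rescaling $F^*$, we may assume that $M^*=M$.

Now work with $M^{-1}O$. The regression is $g(a^\top F)+b^\top F$, where

$$a=M^\top(\theta^\top,0^\top)^\top,\qquad b=M^\top(0^\top,\beta^\top)^\top.$$

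Put $C=M^{-1}(\Sigma-\Sigma^*)M^{-\top}$. Near zero, $\sum_j(K_j^*-K_j)(t_j)=-t^\top Ct/2$. Hence $C$ is diagonal, say with entries $c_j$.

Equations (A.1) involve the errors only through $\psi/\psi^*=\exp(-t^\top Ct/2)$. They remain true if the errors are replaced by independent normal errors with variances $\max(c_j,0)$ and $\max(-c_j,0)$, respectively. The resulting structures are regular.

Proposition A.3 gives $c_j=0$ for $j\in J$, and shows that $a$ and $a^*$ are proportional. Thus $\theta=\theta^*$ and $a=a^*$. It also follows that $a^\top Ca=0$, which identifies $\operatorname{Var}(U^\top\theta)$. If every $a_j$ is nonzero, then $C=0$ and $\Sigma=\Sigma^*$.

For $j\notin J$, restriction to $\{j\}$ gives, near zero,

$$b_j\{K_j'(t)-K_j'(0)\}=b_j^*\{K_j'(t)-K_j'(0)-c_jt\}.$$

Since $K_j'$ is not affine, $b_j=b_j^*$. Equation (A.5) now reads

$$(g-g^*)(a_J^\top x)=(b^*-b)_J^\top x.$$

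Differentiating in directions orthogonal to $a_J$ shows that $b^*-b=\mu a$ for some $\mu$. In the original coordinates this says $(0,\beta^*-\beta)=\mu(\theta,0)$. Hence $\mu=0$ and $\beta=\beta^*$. Finally, $g=g^*$ by (C4), as in the preceding proof. □

### Proof of Theorem 2.3

**Proof:** Restrict to the first three coordinates and apply Proposition A.3. Their covariate and error laws agree in the two models, and $(\theta_1,\theta_2,\theta_3)$ is proportional to its starred version. Rescale $\theta^*$ and the argument of $g^*$ so that these three coefficients agree.

In the rest of the proof, write $a=a^\circ$, and define $b$ by $b^\top\xi^\circ=Z^\top\beta$. Define $a^*$ and $b^*$ likewise. Let $\varphi^\circ$ be the characteristic function of $\xi^\circ$, and put $k=-i\nabla\varphi^\circ/\varphi^\circ$.

Let $\tau$ range over an open ball around zero on which the characteristic function of $\xi^\circ+e^\circ$ does not vanish. Define a complex measure of total mass one by

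$$P_\tau(B)=E\big[1_B(a^\top\xi^\circ)e^{i\tau^\top\xi^\circ}\big]/\varphi^\circ(\tau).$$

Its transform is $n_{P_\tau}(u)=\varphi^\circ(\tau+ua)/\varphi^\circ(\tau)$. Let $Q_\tau$ be its starred version.

Divide the second equation of (A.1) by $\psi_1\psi_2\psi_3$ and by the characteristic function of $\xi^\circ+e^\circ$. Fourier uniqueness in the first three coordinates, followed by (C4), gives

$$g\star P_\tau-g^*\star Q_\tau=c(\tau):=b^{*\top}k^*(\tau)-b^\top k(\tau)\quad\text{almost everywhere on }\mathbb R. \tag{A.6}$$

Apply $\star\,Q_0$ to this identity, apply $\star\,Q_\tau$ to the identity at $\tau=0$, and subtract. This eliminates $g^*$:

$$g\star\nu_\tau=c(\tau)-c(0),\qquad\nu_\tau=P_\tau*Q_0-P_0*Q_\tau. \tag{A.7}$$

By Lemma A.1 with $\kappa=0$, the measures $P_\tau*Q_0$ and $P_0*Q_\tau$ have the same first two moments. They therefore have the same first two cumulants. Cumulants add under convolution, so the two functions

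$$a^\top k-a^{*\top}k^*\qquad\text{and}\qquad\partial_a(a^\top k)-\partial_{a^*}(a^{*\top}k^*) \tag{A.8}$$

are constant in $\tau$. Here $\partial_a$ denotes the derivative along $a$.

The first relation gives $\partial_{a^*}(a^{*\top}k^*)=\partial_{a^*}(a^\top k)$. The second then says that $\partial_{a-a^*}(a^\top k)$ is constant. By (2.2), $a=a^*$. Thus the original vectors $\theta$ and $\theta^*$ are proportional, and hence equal.

Since $k(0)=k^*(0)$, the first relation in (A.8) becomes $a^\top k=a^\top k^*$. Integration along $a$ shows that $n_{P_\tau}=n_{Q_\tau}$ near $u=0$, for each $\tau$. So $n_{\nu_\tau}$ vanishes near zero, and the Fourier transform of (A.7) gives $c(\tau)=c(0)$. Differentiating $c$ along $a$ and using the symmetry of Hessians, we obtain

$$0=\partial_{b^*}(a^\top k^*)-\partial_b(a^\top k)=\partial_{b^*-b}(a^\top k).$$

By (2.2), $b=b^*$, that is, $\beta=\beta^*$.

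If the characteristic function of $\xi^\circ+e^\circ$ has no real zero, the argument holds for every $\tau$. Then $n_{P_0}=n_{Q_0}$ on all of $\mathbb R$, and this function has no zero. Since $c(0)=0$, equation (A.6) gives $n_{P_0}\,\widehat{(g-g^*)}=0$. Hence $g=g^*$. □

### Proof of Theorem 3.1

**Proof:** Let the true model lie in $\mathcal C_{N_0}$ and have transform $\Psi_0$. We have $E\|\hat\Psi-\Psi_0\|_2^2\le(1+EY^2)/n$. So, with probability tending to one, the true model satisfies the inequality in Step 1. On that event the selected model lies in $\mathcal C_{N_0}$, and its transform is within $2n^{-1/4}$ of $\Psi_0$.

Take any sequence in $\mathcal C_{N_0}$ whose transforms converge to $\Psi_0$. By (a), every subsequence has a further subsequence that converges to a model with transform $\Psi_0$. The equality of the transforms holds everywhere, by continuity. This limit satisfies (A.1), which is the only property of the observable law used in the identification proofs. Its identified quantities therefore equal the true ones. This proves consistency.

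By (b), the nonzero true and estimated coefficients have absolute value at least $1/N_0$. The supports thus coincide once the estimation error is below $1/N_0$. □
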